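# Instance-wise evaluation bounds in branch-and-bound methods for complete global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schwarze, Stein, Kirst and Rodestock proved that their method ICGO encloses all global minimal points of a problem with nonconvex inequality constraints after finitely many iterations. They assume convergent and monotone bounding procedures, a strictly feasible point, and optimality tolerances that differ by more than a degeneracy gap. Under the same assumptions we compute such an enclosure with an explicit bound on the number of bound evaluations. In fixed dimension $n\ge2$, this number is $O(D^{n-1}\log^4D)$ times the size of the smallest certificate made of dyadic boxes of depth $D$, plus a term for finding a good strictly feasible point.

Every correct method that relies only on these bounds computes a certificate. Given an equally good incumbent, our evaluation count is therefore within a factor polynomial in $D$ of that of any such method whose boxes have $D$-bit vertices. ICGO can lose a factor exponential in $D$. The search term cannot be dropped, and for $n\ge3$ the exponent $n-1$ is optimal.

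**Key words:** Complete global optimization; spatial branch-and-bound; improvement function; branching rule; certificate complexity.

## 1 Introduction

Let $f$ and $\omega$ be continuous real functions on a compact box in $\mathbb R^n$, $n\ge2$, which we scale to $X=[0,1]^n$. We study the problem

$$P:\qquad \min_x f(x)\quad\text{s.t.}\quad \omega(x)\le0,\ x\in X,$$

where neither function needs to be convex or differentiable. Its feasible set, its set of global minimal points and its optimal value are called $\Omega$, $S$ and $v$. A point with $\omega(x)<0$ is a Slater point. The infimum of $f$ over all Slater points is $v_<$, with $\inf\emptyset=+\infty$. For $\varepsilon,\delta\ge0$ the set

$$\mathcal R_{\varepsilon,\delta}=\{x\in X\mid \omega(x)\le\delta,\ f(x)\le v_<+\varepsilon\}$$

contains $S$. In [13] it arises as a fixed-point set of the improvement function reformulation, and the above description is [13, Lem. 2.16]. Given tolerances $\varepsilon_{\max}>\varepsilon\ge0$ and $\delta_{\max}>\delta\ge0$, the task is to compute a finite list $\mathcal O$ of boxes with

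$$\mathcal R_{\varepsilon,\delta}\ \subseteq\ \bigcup_{B\in\mathcal O}B\ \subseteq\ \mathcal R_{\varepsilon_{\max},\delta_{\max}}.\tag{1}$$

The method ICGO from [13] accesses $f$ and $\omega$ through lower and upper bounds on boxes, and it bisects boxes along a longest edge. The main result [13, Th. 4.1] states that ICGO terminates if the bounding procedures are convergent and monotone and

$$v_<<+\infty,\qquad \varepsilon_{\max}>\varepsilon+(v_<-v).\tag{2}$$

It gives no bound on the effort. The aim of this paper is to strengthen it to a nearly sharp quantitative result. We measure effort by the number of boxes on which bounds are evaluated. For fixed $n$ and arbitrary convergent and monotone bounding procedures, we present a method that

- achieves (1) under condition (2), and also for $\Omega=\emptyset$;
- needs $O(D^{n-1}\log^4D\cdot C+D^{n+1}\log^2D\cdot H)$ evaluations, simultaneously for all $D\ge2$, where $C$ is the size of a certificate for (1) and $H$ the size of a cover that locates the required incumbent, both made of dyadic boxes of depth at most $D$ (Theorem 4.1);
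- when started with an equally good incumbent, is within a factor $O(D^{n-1}\log^4D)$ of every correct bound-based method that bisects at edge midpoints up to depth $D$, however well that method chooses its branching directions (Corollary 4.2).

For $n\ge3$, no correct method can guarantee a factor of smaller order than $D^{n-1}/\log^{n+1}D$ in front of $C$ (Theorem 5.3). Since $D$ is a number of bits, all these factors are polylogarithmic in the resolution $2^D$.

The effort of spatial branch-and-bound has mostly been studied for bounding schemes of a prescribed accuracy. The work on the cluster problem [6, 14, 9] estimates the number of boxes near a minimal point from the convergence order of the bounds. In Lipschitz optimization, instance-wise comparisons with the best possible method go back to [8] and were developed further in [2, 15]. Rules for choosing the branching direction in interval methods are analyzed for convergence and compared numerically in [5]. We are not aware of an earlier guarantee against the best choice of boxes that holds for arbitrary monotone bounding procedures.

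The closest technique comes from database theory. Abo Khamis, Ngo, Ré and Rudra [1] repeatedly find an uncovered point, load the dyadic boxes containing it, and charge this work to a smallest box certificate. We borrow this idea. In our setting the usefulness of a box depends on an unknown objective level. To retain the exponent $n-1$, we combine the idea with the median technique of parametric search [11, 4]. The discarding and inclusion tests are those of [13], and the search for incumbents uses a restricted right-hand side, as in [10]. The lower bound uses digital nets [7, 12], in the spirit of lower bounds for range searching [3].

Section 2 reformulates the task in terms of certificates. Section 3 states the method, and Section 4 proves its convergence and the evaluation bound. Section 5 contains the lower bounds, and Section 6 some final remarks.

## 2 Reformulation by certificates

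### 2.1 Bounding procedures and correct methods

The following assumption is in force throughout. Boxes are closed and may be degenerate.

**Assumption 2.1.** *For $g\in\{f,\omega\}$ and each box $B\subseteq X$, real numbers $\ell_g(B)\le\min_Bg$ and $u_g(B)\ge\max_Bg$ are available. They are monotone, that is, $B'\subseteq B$ implies $\ell_g(B')\ge\ell_g(B)$ and $u_g(B')\le u_g(B)$. They are convergent, that is, both tend to $g(x)$ along every nested sequence of boxes with intersection $\{x\}$.*

In particular, the bounds are exact on single points. An *instance* consists of $f$, $\omega$ and such procedures. An *evaluation* returns the four bounds for one box, and repeated evaluations are counted repeatedly.

A *method* is a possibly randomized algorithm that learns about the instance only through evaluations. A starting point, if supplied, is treated as a free evaluation. A method is *correct* if its output satisfies (1) whenever it stops, on every instance. ICGO is a correct method [13, Sec. 3].

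Let $\mathcal E$ be a finite family of evaluated boxes. A pair of continuous functions $(\tilde f,\tilde\omega)$ is *compatible* with $\mathcal E$ if $\ell_g(E)\le\tilde g\le u_g(E)$ holds on every $E\in\mathcal E$, for $g\in\{f,\omega\}$.

**Lemma 2.2.** *Every compatible pair has convergent and monotone bounding procedures that agree with the given ones on $\mathcal E$. Hence, if a correct method stops after evaluating $\mathcal E$, its output satisfies (1) for every compatible pair.*

*Proof.* Let $\tilde\ell_g(B)$ be the minimum of $\min_B\tilde g$ and all numbers $\ell_g(E)$ with $E\in\mathcal E$, $E\subseteq B$. Define $\tilde u_g$ symmetrically. These bounds are valid and monotone. They agree with the given ones on $\mathcal E$, by compatibility and by the monotonicity of the given ones.

A sufficiently small box contains no member of $\mathcal E$ other than single points, on which the given bounds equal $\tilde g$. The new bounds are thus exact on small boxes, and hence convergent. With the same random choices, the method performs the same run on both instances. □

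### 2.2 Certificates

Fix $U\in\mathbb R\cup\{+\infty\}$, which plays the role of the incumbent value. We call a box $B$

- *discardable* if $\ell_\omega(B)>\delta$ or $\ell_f(B)>U+\varepsilon$,
- *admissible* if it is discardable or $u_\omega(B)\le\delta_{\max}$.

We also define two *scores*,

$$\alpha(B)=\begin{cases}+\infty,&\ell_\omega(B)\ge0,\\ \ell_f(B),&\text{otherwise,}\end{cases}\qquad \beta(B)=\begin{cases}-\infty,&B\text{ discardable},\\ u_f(B)-\varepsilon_{\max},&\text{otherwise.}\end{cases}$$

The condition $\alpha(B)\ge c$ says that the lower bound $\max\{\ell_\omega(B),\ell_f(B)-c\}$ of the improvement function at level $c$ is nonnegative. By monotonicity, admissibility and the conditions $\alpha(B)\ge c$ and $\beta(B)\le c$ are *hereditary*: they pass from a box to its sub-boxes.

**Definition 2.3.** *A finite family $\mathcal C$ of boxes is a $U$-certificate with level $c\in\mathbb R$ if $X$ is covered by each of the following three subfamilies: the admissible boxes, the boxes with $\alpha\ge c$, and the boxes with $\beta\le c$.*

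A $U$-certificate is also a $U'$-certificate for every $U'\le U$. Its *output list* consists of the nonempty intersections $B\cap B'$ of non-discardable boxes $B,B'\in\mathcal C$, where $B$ is admissible and $\beta(B')\le c$.

**Lemma 2.4.** *For $U\ge v_<$, the output list of a $U$-certificate satisfies (1).*

*Proof.* A point of $\mathcal R_{\varepsilon,\delta}$ lies in no discardable box. By the first and third cover it therefore lies in an output box.

Each Slater point lies in a box with $\alpha\ge c$. This box has $\ell_\omega<0$, and hence $\ell_f\ge c$. This shows $c\le v_<$. On every output box we thus have $\omega\le\delta_{\max}$ and $f\le c+\varepsilon_{\max}\le v_<+\varepsilon_{\max}$. □

Conversely, no correct method can avoid computing a certificate.

**Proposition 2.5.** *Let a correct method stop, and let $\mathcal E$ consist of $X$ and the boxes it has evaluated. Put*

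$$\bar g(x)=\min\{u_g(E)\mid x\in E\in\mathcal E\},\qquad U=\inf\{\bar f(x)\mid \bar\omega(x)<0\}.$$

*Then the full-dimensional members of $\mathcal E$ form a $U$-certificate.*

Here $U$ is the best upper bound on $v_<$ established by the run. If it is finite, the run identifies a Slater point with objective value at most $U$.

*Proof.* Let $O$ be the union of the output boxes. Cut $X$ along all coordinate hyperplanes through vertices of output boxes or of members of $\mathcal E$. For each face $F$ of the resulting grid, of any dimension, put

$$\ell_g[F]=\max\{\ell_g(E)\mid F\subseteq E\in\mathcal E\},\qquad u_g[F]=\min\{u_g(E)\mid F\subseteq E\in\mathcal E\}.$$

The interval $I_g[F]=[\ell_g[F],u_g[F]]$ is nonempty, and $F'\subseteq F$ implies $I_g[F']\subseteq I_g[F]$. Moreover, $U=\inf\{u_f[F]\mid u_\omega[F]<0\}$.

Below, $Z$ denotes an $n$-dimensional face. Let $c$ be the minimum of $\ell_f[Z]$ over all $Z$ with $\ell_\omega[Z]<0$. If there is no such $Z$, put $c=u_f(X)$. In both cases every $Z$ lies in a member of $\mathcal E$ with $\alpha\ge c$. It remains to place every $Z$ in an admissible member and in a member with $\beta\le c$.

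*Case 1: $Z\not\subseteq O$.* We show that $Z$ lies in a discardable member. Otherwise $\ell_\omega[Z]\le\delta$ and $\ell_f[Z]\le U+\varepsilon$ hold. Assign the values $u_\omega[F]$ and $u_f[F]$ to the center of each face $F\ne Z$. To the center of $Z$ assign

$$\min\{u_\omega[Z],\delta\}\qquad\text{and}\qquad\min\{u_f[Z],U+\varepsilon\}.$$

Linear interpolation on the barycentric subdivision yields continuous functions $\tilde\omega$ and $\tilde f$. A point $x$ in the relative interior of $F$ is a convex combination, with positive weights, of the centers of faces $F_0\subset\dots\subset F_k=F$. All values involved lie in $I_g[F]$, so the pair is compatible.

If $\tilde\omega(x)<0$, then some $u_\omega[F_j]$ is negative, since $\delta\ge0$. Hence $u_\omega[F_0]<0$ and $u_f[F_0]\ge U$. Then all $f$-values involved are at least $U$, and so is $\tilde f(x)$. The new problem therefore has $\tilde v_<\ge U$, and its set $\mathcal R_{\varepsilon,\delta}$ contains the center of $Z$. By Lemma 2.2 this center lies in $O$. This forces $Z\subseteq O$, a contradiction.

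*Case 2: $Z\subseteq O$.* Choose an interior point $z$ of $Z$. If some face $Z'$ attains the minimum defining $c$, also choose an interior point $z'\ne z$ of $Z'$. In small disjoint balls around these points, blend each $g\in\{f,\omega\}$ with a constant so that $\tilde g(z)=u_g[Z]$ and $\tilde g(z')=\ell_g[Z']$. The resulting pair is compatible, and $\tilde v_<\le c$ if $Z'$ exists.

Lemma 2.2 and $z\in O$ now give $u_\omega[Z]\le\delta_{\max}$ and $u_f[Z]\le c+\varepsilon_{\max}$. If $Z'$ does not exist, the second inequality holds by the choice of $c$. The members attaining $u_\omega[Z]$ and $u_f[Z]$ have the required properties.

Finally, members that contain a face $Z$ are full-dimensional. □

### 2.3 Dyadic certificates and search covers

A box is *dyadic of depth at most $D$* if each edge has the form $[j2^{-d},(j+1)2^{-d}]$ with integers $j$ and $0\le d\le D$. Different edges may have different lengths. Midpoint bisection produces such boxes, whatever directions are chosen. The dyadic cubes of edge length $2^{-D}$ are called *cells*. A family of dyadic boxes of depth at most $D$ covers $X$ exactly if each cell lies in one of its members.

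**Definition 2.6.**

*a) $C(U,D)$ is the least size of a $U$-certificate consisting of dyadic boxes of depth at most $D$.*

*b) A cover of $X$ by such boxes is a search cover for $U$ if there are $j\in\{1,\dots,D\}$ and $y^\star\in X$ with $\omega(y^\star)\le-2^{-j}$ such that each member $B$ satisfies*

$$\ell_\omega(B)>-2^{-j},\quad\text{or}\quad \ell_f(B)>f(y^\star),\quad\text{or}\quad B\subseteq\{x\mid\omega(x)<0,\ f(x)\le U\}.\tag{3}$$

*Its least size is $H(U,D)$. If $U=+\infty$, or if a Slater point with objective value at most $U$ is supplied at the start, we put $H(U,D)=0$.*

Both numbers are $+\infty$ if no such family exists, and both are nonincreasing in $D$.

**Lemma 2.7.** *If (2) holds or $\Omega=\emptyset$, then $C(U,D)$ and $H(U,D)$ are finite for some $U$ and $D\ge2$.*

*Proof.* Under (2), choose $c<v$ and $U>v_<$ with $U+\varepsilon<c+\varepsilon_{\max}$. Choose a Slater point $y^\star$ with $f(y^\star)<U$, and $j\ge1$ with $\omega(y^\star)\le-2^{-j}$. Let $\tau>0$ be smaller than each of the positive numbers

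$$\min_X\max\{\omega,f-c\},\quad \delta_{\max}-\delta,\quad c+\varepsilon_{\max}-U-\varepsilon,\quad 2^{-j},\quad U-f(y^\star).$$

By Lemma A.1 there is $D\ge\max\{j,2\}$ such that $u_g-\ell_g\le\tau$ on all cells, for both functions.

Every cell then has $\alpha\ge c$. A non-discardable cell has $u_\omega\le\delta+\tau\le\delta_{\max}$ and $u_f\le U+\varepsilon+\tau\le c+\varepsilon_{\max}$. A cell that violates the first two conditions in (3) has $u_\omega<0$ and $u_f\le U$. Thus the cells form both a certificate and a search cover.

For $\Omega=\emptyset$ take $U=+\infty$, $c=u_f(X)$ and $0<\tau<\min\{\min_X\omega,\delta_{\max}-\delta\}$. The cells of a sufficiently large depth again form a certificate. □

## 3 A new covering approach

The method does not maintain a partition. It selects cells at which the evaluated boxes do not yet suffice, and then looks for useful boxes of all shapes around them. In Sections 3.1 to 3.3 the depth $D$ is fixed, and

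$$N=(D+1)^{n-1},\qquad\lambda=\lceil\log_2(D+2)\rceil .$$

### 3.1 Chains

A cell lies in $(D+1)^n$ dyadic boxes of depth at most $D$. Fixing the lengths of the first $n-1$ edges divides them into $N$ *chains* $B_0\supset B_1\supset\dots\supset B_D$.

A chain is *resolved* for a hereditary property if its largest member with that property, if there is one, has been evaluated. Binary search resolves a chain with at most $\lambda$ evaluations.

**Lemma 3.1.** *Let $X$ be covered by a family $\mathcal C$ of dyadic boxes of depth at most $D$ that have a hereditary property. Let all chains of the cells $Z_1,\dots,Z_k$ be resolved for this property. If a cell $Z$ lies in no evaluated box with the property, then some member of $\mathcal C$ contains $Z$ but none of $Z_1,\dots,Z_k$.*

*Proof.* Take $B\in\mathcal C$ with $Z\subseteq B$. If $B$ contained $Z_i$, it would belong to a chain of $Z_i$. The largest member of that chain with the property would be evaluated and would contain $B$, and hence $Z$. □

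### 3.2 Computing a certificate

Fix $U$, and let $\mathcal E$ be the family of boxes evaluated so far by the routine below. Once $\mathcal E$ covers $X$, put

$$a=\min_Z\ \max_{Z\subseteq B\in\mathcal E}\alpha(B),\qquad b=\max_Z\ \min_{Z\subseteq B\in\mathcal E}\beta(B),$$

where $Z$ ranges over the cells. These values are updated after every evaluation, so $a$ never decreases and $b$ never increases. The evaluated boxes with $\alpha\ge c$ cover $X$ exactly for $c\le a$. Those with $\beta\le c$ cover $X$ exactly for $c\ge b$. We therefore have to reach $b\le a$.

The routine keeps a list $\mathcal L$ of chains, each tagged with one of the two scores. To *resolve a chain at level $c$* means to resolve it for $\alpha\ge c$ or for $\beta\le c$, according to its tag.

Along a chain the score is monotone. If an evaluated member has a score $\le a$, we call it and all members on its low-score side *dead*. If it has a score $\ge b$, we call it and all members on its high-score side dead. The other members are *live*. They are consecutive, and dead members stay dead.

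In a chain without live members, the scores jump across the interval $(a,b)$ at a known position, and the members adjacent to this position have been evaluated. Hence

$$\text{a chain without live members is resolved at every level } c\in(a,b).\tag{4}$$

**Algorithm 1: Certify$(D,U)$**

*Stage I.* While some cell lies in no evaluated admissible box, choose such a cell and resolve its $N$ chains for admissibility.

*Stage II.* Put $\mathcal L=\emptyset$. While $a<b$, perform the following round.

1. Let $\mathcal L'$ consist of the chains in $\mathcal L$ with a live member. If $\mathcal L'\neq\emptyset$, evaluate a middle live member of each, and let $c$ be a median of their scores. Otherwise choose any $c\in(a,b)$.
2. If $a<c<b$, resolve the chains in $\mathcal L'$ at level $c$.
3. While $a<c<b$, perform the following pass.
   - Choose a cell $Z$ that lies in no evaluated box with $\alpha\ge c$, and a cell $Z'$ that lies in no evaluated box with $\beta\le c$.
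   - Append the chains of $Z$ with tag $\alpha$ and the chains of $Z'$ with tag $\beta$ to $\mathcal L$, and resolve them at level $c$.

Return $\mathcal E$ and a real level in $[b,a]$.

After Stage I we have $a>-\infty$ and $b<+\infty$, so such a level exists when Stage II ends. The returned family is then a $U$-certificate.

**Lemma 3.2.** *If $C=C(U,D)$ is finite, Algorithm 1 stops after at most $21\lambda^2NC$ evaluations.*

*Proof.* Fix a certificate of size $C$ with level $c^\star$. By Lemma 3.1, each cell chosen in Stage I lies in a member of this certificate that contains none of the previously chosen cells. Stage I thus needs at most $\lambda NC$ evaluations.

*Part 1: The number of passes.* Whenever a pass begins, all chains in $\mathcal L$ are resolved at the current level $c$. This follows from step 2 for the chains in $\mathcal L'$, from (4) for the other old chains, and from step 3 for those added in the current round.

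If $c\le c^\star$, the certificate boxes with $\alpha\ge c$ cover $X$. By Lemma 3.1, the cell $Z$ then lies in a certificate box that contains none of the cells $Z$ from earlier passes. Hence there are at most $C$ passes with $c\le c^\star$ in the whole run. The same argument with $\beta$ and $Z'$ gives at most $C$ passes with $c\ge c^\star$. Consequently $|\mathcal L|\le4NC$ holds throughout.

*Part 2: The number of revisits.* Each round ends with $c\le a$ or $c\ge b$. Since $c$ is a median, at least half of the middle members from step 1 then have a score $\le a$ or $\ge b$. In each of their chains the number of live members drops from some $k\ge1$ to at most $\lfloor k/2\rfloor$. This can happen at most $\lambda$ times per chain. The sum of $|\mathcal L'|$ over all rounds is therefore at most $2\lambda\cdot4NC$.

A round with $\mathcal L'=\emptyset$ contains a pass, so there are only finitely many rounds. Steps 1 and 2 cost at most $(1+\lambda)|\mathcal L'|$ evaluations per round, and step 3 costs at most $\lambda$ per new chain. The total is at most

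$$\lambda NC+8\lambda(1+\lambda)NC+4\lambda NC\ \le\ 21\lambda^2NC.\qquad\square$$

### 3.3 Computing incumbents

The incumbent is the best Slater point evaluated so far. The next routine uses its own family $\mathcal E$ of evaluated boxes.

**Algorithm 2: Search$(D)$**

Evaluate $X$. Then repeat the following sweep over $j=1,\dots,D$, until a sweep selects no cell.

1. Call a cell eligible if it lies in no $B\in\mathcal E$ with $\ell_\omega(B)>-2^{-j}$. If there is none, go to the next $j$.
2. Select an eligible cell $Z$ that minimizes $\max\{\ell_f(B)\mid Z\subseteq B\in\mathcal E\}$.
3. Evaluate the midpoint of $Z$ and update the incumbent. Evaluate all $(D+1)^n$ dyadic boxes of depth at most $D$ that contain $Z$.

**Lemma 3.3.** *If $0<H=H(U,D)<+\infty$, Algorithm 2 finds a Slater point with objective value at most $U$ within $(D+1)^{n+1}H$ evaluations.*

*Proof.* Fix a search cover of size $H$ with its $j$ and $y^\star$, and consider the step for this $j$ in any sweep. A cell containing $y^\star$ is eligible, and its value in step 2 is at most $f(y^\star)$. The selected cell $Z$ therefore lies in no evaluated box that satisfies one of the first two conditions in (3).

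Let $B\supseteq Z$ be a member of the search cover. If $B$ satisfies the third condition, the midpoint of $Z$ is the desired point. Otherwise $B$ is evaluated for the first time in this step.

A member containing $y^\star$ must satisfy the third condition, so the second case occurs at most $H-1$ times. Hence $H$ sweeps suffice. They cost at most $1+HD((D+1)^n+1)\le(D+1)^{n+1}H$ evaluations. □

### 3.4 The complete algorithm

Neither a suitable depth nor the sizes $C$ and $H$ are known in advance. We deal with this by doubling a budget.

**Algorithm 3**

*Input:* An instance, the tolerances, and optionally a Slater point as the first incumbent.

For $M=2,4,8,\dots$ perform the following phase.

1. For $i=1,\dots,\log_2M$, start Search$(2^i)$ afresh and allow it at most $M/i^2$ evaluations.
2. Let $\widetilde U$ be the objective value of the incumbent, or $+\infty$ if there is none.
3. For $i=1,\dots,\log_2M$, start Certify$(2^i,\widetilde U)$ afresh and allow it at most $M/i^2$ evaluations. If it finishes, return the output list of its certificate and stop.

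Every repetition of a loop in Algorithms 1 and 2 performs an evaluation or ends the routine. Each phase is therefore finite, even if no certificate exists.

## 4 Proof of convergence and of the evaluation bound

**Theorem 4.1.** *Let Assumption 2.1 hold. Then Algorithm 3 is a correct method. For every $U\in\mathbb R\cup\{+\infty\}$ and every $D\ge2$, with $L=\lceil\log_2D\rceil$, it performs at most*

$$1344\,L^4(2D)^{n-1}\,C(U,D)\ +\ 16\,L^2(2D)^{n+1}\,H(U,D)\tag{5}$$

*evaluations. In particular, it terminates with a list satisfying (1) if (2) holds or if $\Omega=\emptyset$.*

*Proof.* We always have $\widetilde U\ge v_<$, so correctness follows from Lemma 2.4.

Let $C=C(U,D)$ and $H=H(U,D)$ be finite, and put $D'=2^L$. Then $D\le D'$, $D'+1\le2D$, and $\lceil\log_2(D'+2)\rceil=L+1\le2L$. Define

$$M^\star=L^2\max\bigl\{(2D)^{n+1}H,\ 84L^2(2D)^{n-1}C\bigr\}.$$

Consider a phase with $M\ge M^\star$. Since $n\ge2$, we have $M\ge D'$, so the index $i=L$ occurs in this phase.

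By Lemma 3.3, or trivially if $H=0$, step 2 yields $\widetilde U\le U$. Hence $C(\widetilde U,D')\le C$. By Lemma 3.2, the call of Certify$(D',\widetilde U)$ finishes within its budget. The last phase of the run therefore has $M<2M^\star$.

A phase costs at most $2M\sum_i i^{-2}<4M$ evaluations. All phases together cost fewer than $16M^\star$, which gives (5). The final assertion follows from Lemma 2.7. □

**Corollary 4.2.** *Let a correct method stop on an instance after $m$ evaluations, and let $U$ be its upper bound from Proposition 2.5. Assume that the full-dimensional boxes it evaluates have vertices in $2^{-D}\mathbb Z^n$, $D\ge2$. Start Algorithm 3 with a Slater point of objective value at most $U$, or without one if $U=+\infty$. Then it stops after at most*

$$1344\,L^4(2D)^{2n-1}(m+1)$$

*evaluations. If these boxes are dyadic, as they are under midpoint bisection in arbitrary directions, the exponent $2n-1$ can be replaced by $n-1$.*

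*Proof.* We have $H(U,D)=0$, and Proposition 2.5 yields a $U$-certificate with at most $m+1$ boxes. In the dyadic case this means $C(U,D)\le m+1$.

In general, a nondegenerate interval in $[0,1]$ with endpoints in $2^{-D}\mathbb Z$ is a union of at most $2D$ dyadic intervals. Since the properties in Definition 2.3 are hereditary, $C(U,D)\le(2D)^n(m+1)$ follows. Now apply (5). □

**Remark 4.3.** Algorithm 2 may be supplemented by any other source of incumbents, such as a local solver or ICGO itself. Suppose that this source reaches the value $U$ within $t$ evaluations and is given $M$ evaluations in step 1 of each phase. The proof of Theorem 4.1 then gives the bound $O(L^4(2D)^{n-1}C(U,D)+t)$.

**Remark 4.4.** If Algorithm 3 performs $m$ evaluations, its output list has at most $m^2$ boxes. For fixed $n$, the remaining work is polynomial in $m$. Indeed, $m$ boxes cut $X$ into at most $(2m+1)^n$ grid boxes, and each selection can be made by inspecting one cell in each of them. The degree of this polynomial grows with $n$, so the near optimality in Corollary 4.2 concerns evaluations and not total running time.

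## 5 Lower bounds

### 5.1 Bisection along a longest edge

The first example shows that ICGO satisfies no bound like (5).

**Example 5.1.** Let $f(x)=x_1$ and $\omega(x)=\frac14-x_1^2$, with exact bounds. Then $v=v_<=\frac12$ and $S=\{x\in X\mid x_1=\frac12\}$. Put $\varepsilon=\delta=0$ and $\varepsilon_{\max}=\delta_{\max}=\tau=2^{-k}$ with $k\ge2$.

By (1), every output box lies in the slab $\frac12-2\tau\le x_1\le\frac12+\tau$. Under longest edge bisection, the edge lengths of a box differ at most by the factor two. All edges of an output box of ICGO thus have length at most $6\tau$, and covering $S$ takes at least $(6\tau)^{1-n}$ boxes. ICGO bisects only evaluated boxes, and at most two per iteration. It therefore needs $\Omega(2^{(n-1)k})$ iterations and evaluations.

Now put $\rho=\tau/8$ and $D=k+3$. Cut $X$ along the hyperplanes $x_1=\frac12$ and $x_1=\frac12\pm2^l\rho$, $l=0,\dots,k+1$, into $2D$ dyadic slabs. Let $U=\frac12+4\rho$.

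The non-discardable slabs lie in $\frac12-\rho\le x_1\le\frac12+\tau$, and all slabs have $\alpha\ge\frac12$. Hence the slabs form a $U$-certificate with level $\frac12$.

They also form a search cover, with $2^{-j}=2\rho$ and $y_1^\star=\frac12+2\rho$. The slabs to the left of $x_1=\frac12+\rho$ satisfy the first condition in (3), the next two satisfy the third, and all others satisfy the second.

By Theorem 4.1, Algorithm 3 needs only $O(k^{n+2}\log^2k)$ evaluations, without a starting point.

### 5.2 The search term

The second example shows that no correct deterministic method admits a bound in terms of $C(U,D)$ and $D$ alone.

**Example 5.2.** Let $f(x)=x_1$ with exact bounds, $\varepsilon=\delta=0$ and $\varepsilon_{\max}=\delta_{\max}=\frac12$. Run the method on $\omega\equiv0$, with $u_\omega(B)=0$ and $\ell_\omega(B)=-\operatorname{diam}(B)$, for up to $m$ evaluations, where $m$ is arbitrary.

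Choose a continuous function $\tilde\omega\le0$, $\tilde\omega\not\equiv0$, that is supported in a ball inside $\{x_1<\frac14\}$ which misses all evaluated points. If $\tilde\omega$ is small enough, the pair $(f,\tilde\omega)$ is compatible.

For $\omega$ we have $\mathcal R_{0,0}=X$. For $\tilde\omega$ we have $v=0$, $v_<<\frac14$ and $\mathcal R_{1/2,1/2}\ne X$. By Lemma 2.2 the method has not stopped.

Equip $\tilde\omega$ with the procedures from the proof of Lemma 2.2. This instance satisfies (2), and the method needs more than $m$ evaluations on it. Nevertheless $C(\frac14,2)\le2$, since the halves $\{x_1\le\frac12\}$ and $\{x_1\ge\frac12\}$ form a $\frac14$-certificate with level $0$.

### 5.3 The exponent $n-1$

**Theorem 5.3.** *Let $n\ge3$, and fix the tolerances. There is $\kappa_n>0$ with the following property for all sufficiently large $D$. For every correct method there is an instance with $v=v_<=0$ and $C(0,D)<+\infty$ on which the method needs, in expectation, at least*

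$$\kappa_n\,\frac{D^{n-1}}{\log^{n+1}D}\;C(0,D)$$

*evaluations. The method may be randomized, may know $D$, may evaluate arbitrary boxes, and may be given an optimal Slater point.*

*Proof.* We hide a small certificate among many candidate boxes. A run that does not stop is assigned infinite cost.

*Part 1: Hard points and candidates.* For a large integer $r$ put

$$s=\lceil(n-1)\log_2r\rceil,\qquad q=2^s,\qquad K=q^{r+2},\qquad D_r=s(2r+2).$$

Then $q\ge r^{n-1}\ge n$. Divide $X$ into $K^n$ congruent cubes, called blocks, and place in each block a scaled copy of the point set from Lemma A.2. The resulting set $T$ of *hard points* has $K^nq^r$ elements. Each of them is the center of a cell of depth $D_r$.

A *candidate* is a scaled copy, in some block, of an elementary box of a shape $e$ with $|e|=r-1$. Candidates are dyadic of depth at most $D_r$. By Lemma A.2 each candidate contains exactly $q$ hard points. Each hard point lies in exactly

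$$\Delta=\binom{r+n-2}{n-1}$$

candidates, where $r^{n-1}/(n-1)!\le\Delta\le r^{n-1}\le q$.

Two different candidates share at most one hard point. Indeed, if they share one, they lie in the same block and have different shapes $e,e'$. Their intersection then has the shape $\max\{e,e'\}$, whose entries sum to at least $r$.

*Part 2: The random instance.* Declare each candidate *active* independently with probability $\theta=(\ln q)/\Delta$, which is less than one for large $r$. Call a box *good* if it contains at most one hard point or lies in an active candidate. Goodness is hereditary, and all sufficiently small boxes are good.

Let $f\equiv0$ and $\omega\equiv-1$. The bounds $u_f$, $\ell_\omega$ and $u_\omega$ are exact, and

$$\ell_f(B)=\begin{cases}0,&B\text{ good},\\-\varepsilon_{\max}-1,&\text{otherwise.}\end{cases}$$

Assumption 2.1 holds. The origin, which is not a hard point, is supplied as an optimal Slater point. Every cover of $X$ by good boxes is a $0$-certificate with level $0$.

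*Part 3: A small certificate.* Consider a cell without a hard point. By Lemma A.2, the position of its first edge within its block singles out exactly one point $p$ of the underlying point set. For some $i\ge2$, the position of the $i$-th edge within the block differs from that of $p$.

Keep the first and the $i$-th edge of the cell, and replace all other edges by $[0,1]$. As all blocks carry the same point set, the resulting dyadic box contains no hard point and is good. The number of boxes of this form is at most

$$(n-1)(Kq^r)^2\ \le\ K^nq^{r-1}\ =\ |T|/q,$$

where the inequality uses $n\ge3$.

Add all active candidates, and the cells of those hard points that lie in no active candidate. We obtain a cover by good dyadic boxes. There are $\Delta|T|/q$ candidates, and $(1-\theta)^\Delta\le1/q$. Hence

$$\mathbb E\,C(0,D_r)\ \le\ \frac{|T|}{q}+\theta\,\frac{\Delta|T|}{q}+\frac{|T|}{q}\ \le\ \frac{3|T|\ln q}{q}.\tag{6}$$

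*Part 4: The cost of the method.* When the method stops, its output covers $\mathcal R_{\varepsilon,\delta}=X$. The good evaluated boxes must then cover $X$ as well. Otherwise we could lower $f$ to $-\varepsilon_{\max}-1$ by a dip inside a small ball that misses them. This gives a compatible pair with $\mathcal R_{\varepsilon_{\max},\delta_{\max}}\ne X$, contradicting Lemma 2.2.

Say that an evaluation *tests* a candidate if its box lies in that candidate and contains at least two hard points. By Part 1, an evaluation tests at most one candidate. Its answer depends only on whether that candidate is active. If it tests none, its answer is the same for all instances.

Let $m$ be the number of evaluations and $A$ the number of distinct active candidates tested. When a candidate is tested for the first time, it is active with probability $\theta$, conditionally on the past. Summing over the evaluations gives $\mathbb EA\le\theta\,\mathbb Em$.

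Each good evaluated box contains at most one hard point or tests an active candidate. A terminating run thus satisfies $|T|\le m+qA$. Since $q\theta\ge\ln q\ge1$, we obtain

$$\mathbb Em\ \ge\ \frac{|T|}{1+q\theta}\ \ge\ \frac{\Delta|T|}{2q\ln q}.\tag{7}$$

*Part 5: Comparison.* By (6) and (7), on one of the finitely many instances the expected cost of the method is at least

$$\frac{\Delta}{6\ln^2q}\,C(0,D_r).$$

For a given large $D$, choose the largest $r$ with $D_r\le D$. Since $D_r=\Theta(r\log r)$, we have $r=\Theta(D/\log D)$ and $\ln q=O(\log D)$, with constants depending only on $n$. The assertion follows from $\Delta\ge r^{n-1}/(n-1)!$ and $C(0,D)\le C(0,D_r)$. □

## 6 Final remarks

The monotonicity of the bounding procedures, which [13] assumes in order to prove finite termination, already suffices to compete with the best dyadic certificate on every instance. For $n\ge3$ and a given incumbent, Theorems 4.1 and 5.3 show that the price of not knowing this certificate is $D^{n-1}$, up to powers of $\log D$.

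Several questions remain open. The lower bound uses overlapping certificates and artificial bounding procedures. A smaller factor may be possible for $n=2$, against certificates that come from a bisection tree, or for particular procedures such as centered forms. Against arbitrary boxes with $D$-bit vertices, our results only place the optimal exponent between $n-1$ and $2n-1$ for $n\ge3$. We do not claim that the factor in front of $H$ is optimal. Finally, the method has not been tested numerically, and a practical version would need faster cell selection than that in Remark 4.4.

## A Additional Lemmata

**Lemma A.1.** *For $g\in\{f,\omega\}$ and $\tau>0$, all cells of sufficiently large depth satisfy $u_g-\ell_g\le\tau$.*

*Proof.* The dyadic cubes of all depths form a finitely branching tree. By monotonicity, the cubes with $u_g-\ell_g>\tau$ form a subtree that contains the parent of each of its members. If it were infinite, König's lemma would yield an infinite nested sequence in it, contradicting convergence. □

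An *elementary box* in base $q$ of shape $e\in\{0,\dots,r\}^n$ is a product of intervals $[j_iq^{-e_i},(j_i+1)q^{-e_i}]\subseteq[0,1]$ with integers $j_i$. We write $|e|=e_1+\dots+e_n$. The following construction is classical [7, 12].

**Lemma A.2.** *Let $q\ge n$ be a power of two and $r\ge1$. There are $q^r$ points in $[0,1]^n$, each the center of an elementary box of shape $(r,\dots,r)$, such that every elementary box of shape $e$ contains exactly $q^{r-|e|}$ of them if $|e|\le r$, and at most one if $|e|\ge r$.*

*Proof.* Identify the digits $0,\dots,q-1$ with the elements of the field $\mathbb F_q$, and choose distinct $t_1,\dots,t_n\in\mathbb F_q$. For a polynomial $p\in\mathbb F_q[t]$ of degree less than $r$ and each $i$, write

$$p(t)=\sum_{k=0}^{r-1}p_{i,k}(t-t_i)^k .$$

Assign to $p$ the center of the cube whose $i$-th edge is given by the leading digits $p_{i,0},\dots,p_{i,r-1}$.

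Membership in an elementary box of shape $e$ prescribes $p$ modulo $(t-t_i)^{e_i}$ for each $i$. By the Chinese remainder theorem, this is equivalent to prescribing $p$ modulo a polynomial of degree $|e|$. There are $q^{r-|e|}$ solutions of degree less than $r$ if $|e|\le r$, and there is at most one otherwise. □
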